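# A splitting law for RNA-velocity fate probabilities at developmental bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized RNA velocities are commonly converted into fate probabilities by running a velocity-biased random walk on the cell-state graph. We ask whether correct velocities give correct probabilities at a bifurcation, and show that in general they do not. For tangentially separating branches of dimension $m$ with true fate odds $r>1$, the inferred odds converge to $r^2$ on a bandwidth graph, to $r^{1-1/m}$ on an unweighted symmetrized nearest-neighbor graph, and to infinity on a directed nearest-neighbor graph. The limits are the same for the true velocities and for uniformly consistent graph-regularized estimates. For curves, the undirected limits follow from a finite-sample flux-balance inequality and hold as soon as degrees grow faster than $\log N$. We also give an edge normalization, using no branch labels, that restores the true odds on both undirected graphs in every dimension.

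## 1 Introduction

RNA velocity assigns a direction of motion to each cell of a transcriptomic snapshot [1, 2]. One of its main uses is fate prediction. A random walk on a proximity graph is biased toward the estimated velocities, and its absorption probabilities in the terminal populations are reported as fate probabilities [3]. Recent experiments find that these probabilities are sensitive to analysis settings [4], and that they often predict clonal fate no better than a walk that ignores velocity [5].

Existing theory describes the local behavior of such walks. Li, Shi, Wu and Zhou [6] derived continuum limits of velocity kernels, and Ting, Huang and Jordan [7] showed how limiting generators depend on the graph construction. Graph Laplacians have also been analyzed on manifolds that meet at a positive angle [8, 9]. These results do not determine how a biased walk divides at a branch point, where the limiting differential equation has more than one solution.

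Meng and Wang [10] showed that cross-branch edges persist near a bifurcation, and that Laplacian regularization across them can attenuate the velocity contrast between the daughters. The same edges allow the walk to change lineage. This suggests a further question: if the velocity error is removed entirely, what do cross-branch edges do to the inferred fates?

We prove that they make the walk forget its branch, and that the final odds are set by a flux balance at the place where the last cross-branch edges disappear. For consistent velocities, the odds equal the ratio of the weights of cross-sectional cuts through the two daughters. Maier, von Luxburg and Hein [11] found that cut weights scale with the powers $2$ and $1-1/m$ of the density, and capture probabilities given by flux ratios are familiar in averaging theory [12]. Our contribution is to show that these cuts determine the fate probabilities. To our knowledge, this is the first limit theorem for velocity-based fate probabilities at a bifurcation.

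The law also leads to a correction. Population-balance methods impose mass conservation through cell entry and exit rates [13]. In our setting it suffices to normalize each edge by the total edge length at its endpoints, a variant of the degree normalization of Coifman and Lafon [14].

## 2 Mathematical models

This section specifies the lineage, the graph and the walk. The letters $c,C$ denote positive constants independent of the sample size $N$, and $\omega_m$ is the volume of the unit ball in $\mathbb R^m$.

### 2.1 Branch geometry and true fate odds

Fix $m\ge1$. Cell states lie in the flat space $\mathbb R^2\times\mathbb T^{m-1}$ and have the form
$$X_i=\bigl(S_i,\;y_{B_i}(S_i),\;Z_i\bigr),\qquad B_i\in\{0,+,-\}.$$
For $m=1$ the branches are plane curves. For $m\ge2$, the torus coordinate $Z_i$ represents variation unrelated to fate.

The parent is $y_0=0$ on $[-1,0]$. The daughters satisfy
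$$y_\pm\in C^2[0,2],\qquad y_\pm(0)=y_\pm'(0)=0,$$
and their gap $G=y_+-y_-$ has $G'>0$ on $(0,2]$. The true velocity $v^\star$ is continuous and is a positive multiple of $(1,y_b'(s),0)$ on branch $b$. The daughters in [10] have distinct slopes. We study tangential separation because it is forced whenever a continuous, nonvanishing field is tangent to branches with a common origin.

The cells are independent. The pair $(B_i,S_i)$ has density $\nu_b(s)$, continuous and positive on each closed parameter interval, and $Z_i$ is independent of it and uniform. Write $\nu_\pm=\nu_\pm(0)$ and label the daughters so that $\nu_+\ge\nu_-$.

Cells enter a daughter at a rate equal to density times speed, and the two speeds agree at the branch point. The **true fate odds** are therefore
$$r=\nu_+/\nu_-.$$

### 2.2 Cell-state graphs

Let $h=h_N$ and $n=Nh^m$. We always assume
$$h\to0,\qquad n/\log N\to\infty.$$
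Each cell has a radius $h_i$. In the *bandwidth graph*, $h_i=h$. In the *symmetrized kNN graph*, $h_i$ is the distance from $X_i$ to its $k$-th nearest neighbor, where $k=\lceil\kappa n\rceil$ and $\kappa>0$ is fixed. For a continuous kernel $K:[0,\infty)\to(0,\infty)$, set $w_{ii}=0$ and
$$w_{ij}=K\bigl(\|X_i-X_j\|/h\bigr)\,\mathbf 1\{\|X_i-X_j\|\le\max(h_i,h_j)\}. \tag{1}$$
The *directed kNN graph* uses $h_i$ in place of $\max(h_i,h_j)$.

For $b=\pm$, put $R_b=1$ for the bandwidth graph and $R_b=(\kappa/(\omega_m\nu_b))^{1/m}$ for kNN graphs. Define
$$R=R_-\ge R_+,\qquad J_b=\nu_b^2\int_0^{R_b}t^mK(t)\,dt. \tag{2}$$
Up to a common factor, $J_b$ is the asymptotic weight of the within-branch edges crossing a section of daughter $b$ just after it separates from the other.

Finally, let $x_i=G(S_i)/h$ for daughter cells and $x_i=0$ for parent cells. This is the local gap in units of the bandwidth.

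### 2.3 Velocity-biased walk and fate probabilities

Let $g:[-1,1]\to(0,\infty)$ be continuous and strictly increasing. The usual choice is an exponential. Given velocities $\widehat V$, define
$$g_{ij}=g\bigl(\cos\angle(\widehat V_i,X_j-X_i)\bigr),\qquad P_{ij}=\frac{w_{ij}g_{ij}}{\sum_lw_{il}g_{il}},$$
with the cosine set to zero if $\widehat V_i=0$. The terminal sets are $\mathcal T_b=\{i:B_i=b,\ S_i\ge1\}$. The **fate probability** $F_i$ is the probability, given the data, that the walk started at $i$ reaches $\mathcal T_+$ before $\mathcal T_-$.

We call $\widehat V$ *admissible* if
$$\max_{i:B_i\neq0}\bigl\|\widehat V_i/\|\widehat V_i\|-u_{B_i}(S_i)\bigr\|\to0\quad\text{in probability},$$
where $u_\pm$ are continuous unit fields in the plane of the first two coordinates with $\langle u_b(s),(1,y_b'(s),0)\rangle>0$ on $[0,2]$. This includes the true velocities $V^\star$. It also includes estimates that keep a nonzero branch contrast at the branch point.

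Write $u_b(0)=(\cos\phi_b,\sin\phi_b,0)$ and set
$$A_b=\int_{\mathbb S^{m-1}}\theta_1\,g(\theta_1\cos\phi_b)\,d\theta,\qquad \chi_b=g(-b\sin\phi_b),\qquad \Gamma=\frac{A_+\chi_-}{A_-\chi_+}, \tag{3}$$
with counting measure on $\mathbb S^0$. Monotonicity of $g$ gives $A_b>0$. For the true velocities, $\phi_\pm=0$ and $\Gamma=1$.

## 3 Results

### 3.1 Flux balance in two-branch graphs

We begin with a deterministic inequality. Consider a finite chain $P_{ij}=c_{ij}/\sum_lc_{il}$, with $c_{ij}\ge0$, that reaches $\mathcal T_+\cup\mathcal T_-$ almost surely from every vertex. Each vertex has an integer level $l(i)$, and $c_{ij}=0$ if $|l(i)-l(j)|>Q$.

Let $M>2Q$, and suppose that terminal vertices have level greater than $M+2Q$. Each level $l\in[1-2Q,M+2Q]$ is divided into blocks $\mathcal I_l^+$ and $\mathcal I_l^-$, whose unions we call branches. Define the cross-branch mass
$$\beta=\sum_{\substack{i,j\text{ on different branches}\\ 1\le l(i)\le M}}c_{ij}.$$

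**Theorem 1 (Finite-sample flux balance).** *Let $n,\Lambda\ge1$, $\eta\ge0$ and $\Phi_\pm\in[\Lambda^{-1},\Lambda]$. Assume the following.*

1. *On the divided levels, $n/\Lambda\le|\mathcal I_l^b|\le\Lambda n$ and $c_{ij}\le\Lambda/n^2$. Moreover, $c_{ij}\ge1/(\Lambda n^2)$ for distinct vertices of one branch whose levels differ by at most one.*
2. *For $1\le l\le M$ and $i\in\mathcal I_l^b$, with sums restricted to branch $b$,*
$$\Bigl|\sum_j(c_{ij}-c_{ji})\Bigr|\le\frac\eta n,\qquad\Bigl|\sum_{l(j)\le l<l(j')}(c_{jj'}-c_{j'j})-\Phi_b\Bigr|\le\eta.$$
3. *For $i,j$ on different branches with levels in $[1,M]$, $|c_{ij}-c_{ji}|\le\eta c_{ij}$.*
4. *On levels $M-Q,\dots,M$, we have $F\ge1-\eta$ on branch $+$ and $F\le\eta$ on branch $-$.*

*Then every vertex with $l(i)\le1$ satisfies*
$$\Bigl|F_i-\frac{\Phi_+}{\Phi_++\Phi_-}\Bigr|\le C(\Lambda,Q)\Bigl(\eta+\frac1\beta\Bigr).$$

*Proof.* See Appendix A. ∎

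The constant does not depend on $M$, so local errors do not accumulate along a long region of contact. The cross-branch edges may be sparse and irregular. Their total mass alone controls how completely the starting branch is forgotten.

### 3.2 Asymptotic fate odds

At a tangential bifurcation the daughters stay within one bandwidth of each other over many steps of the walk. The cross-branch mass therefore diverges.

**Theorem 2 (Splitting law).** *Use either graph (1), and let $\widehat V$ be admissible. If $m\ge2$, assume also that $G''(0)>0$, that the functions $\nu_\pm(s)$ are Lipschitz, and that $nh/\log N\to\infty$. Define $p$ by*
$$\frac p{1-p}=\Gamma\,\frac{J_+}{J_-}. \tag{4}$$
*Then, for every fixed $\delta\in(0,R)$, in probability,*
$$\max_{i:\,x_i\le R-\delta}|F_i-p|\to0,\qquad\max_{i:\,x_i\ge R+\delta}\bigl|F_i-\mathbf 1\{B_i=+\}\bigr|\to0.$$

*Proof.* See Appendix B. ∎

The first limit covers the whole parent and an initial stretch of both daughters. This stretch is much longer than $h$, and has length of order $\sqrt h$ when $G''(0)>0$.

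Velocities enter only through $\Gamma$, which equals one whenever $\phi_-=-\phi_+$. Thus a mirror-symmetric branch contrast has no effect on the limit, whether it is preserved, attenuated or exaggerated.

**Corollary 3 (Graph-dependent odds).** *In Theorem 2, suppose that $\Gamma=1$. The limiting odds are $r^2$ on the bandwidth graph, for every $K$. They are $r^{1-1/m}$ on the symmetrized kNN graph with $K\equiv1$.*

*Proof.* In the first case, the integral in (2) does not depend on $b$. In the second, $J_b\propto\nu_b^2R_b^{m+1}\propto\nu_b^{1-1/m}$. ∎

On curves, the unweighted kNN graph therefore reports an even split whatever the true odds are. Omitting the symmetrization gives the opposite extreme.

**Theorem 4 (Loss of the rarer fate).** *Use the directed kNN graph in any dimension, with admissible $\widehat V$. If $r>1$, then $\min_{i:\,x_i\le R-\delta}F_i\to1$ in probability for every fixed $\delta\in(0,R)$.*

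*Proof.* See Appendix C. ∎

### 3.3 Graph-regularized velocities

We next check that these limits apply to the estimator studied in [10]. Let $L$ be the unnormalized Laplacian of (1), and let
$$\widehat V_\rho=(I+\rho L)^{-1}(V^\star+\Xi).$$
Given the cells, the entries of $\Xi$ are assumed independent, centered and sub-Gaussian with a fixed variance proxy. The proof below uses the exponential-weight argument of Combes and Thomas [15].

**Theorem 5 (Consistent velocities with inconsistent fates).** *If $\rho n/\log N\to\infty$ and $\rho nh^2\log^2N\to0$, then*
$$\max_i\|\widehat V_{\rho,i}-V_i^\star\|\to0\quad\text{in probability}.$$
*Hence $\widehat V_\rho$ is admissible with $\Gamma=1$, and Corollary 3 and Theorem 4 apply to it.*

*Proof.* The matrix $\mathsf S=(I+\rho L)^{-1}$ is symmetric and nonnegative, with unit row sums. By Lemma 7(a) in Appendix B, the weights are bounded and $d_i=\sum_jw_{ij}\asymp n$, with probability tending to one. Since
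$$(1+\rho d_i)\mathsf S_{ij}=\mathbf 1\{i=j\}+\rho\sum_lw_{il}\mathsf S_{lj}\le1+C\rho,$$
we have $\sum_j\mathsf S_{ij}^2\le\max_j\mathsf S_{ij}=o(1/\log N)$. A sub-Gaussian union bound shows that $\mathsf S\Xi\to0$ uniformly.

For the bias, let $a_1h$ bound the edge lengths and put $\varsigma=a_1h\sqrt{2\rho d_{\max}}$. Fix $i$, and set $\varphi_j=\|X_j-X_i\|/\varsigma$ and $q_j=e^{\varphi_j}\mathsf S_{ji}$. Multiply the equations for the $i$-th column of $\mathsf S$ by $e^{2\varphi_j}\mathsf S_{ji}$ and sum over $j$. This gives
$$1\ge\mathsf S_{ii}\ge\|q\|^2-\rho\sum_{j,l}w_{jl}q_jq_l\bigl(\cosh(\varphi_j-\varphi_l)-1\bigr)\ge\tfrac12\|q\|^2.$$
The last step uses $|\varphi_j-\varphi_l|^2\le1/(2\rho d_{\max})\le1$ on edges, together with $\cosh t-1\le t^2$ for $|t|\le1$.

Thus $\mathsf S_{ij}\le\sqrt2\,e^{-\|X_i-X_j\|/\varsigma}$. Because $\varsigma\log N\to0$, the mass of each row outside any fixed distance tends to zero uniformly. Uniform continuity of $v^\star$ completes the proof. ∎

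### 3.4 Calibration by edge-length normalization

Alongside the degree $d_i$, consider the total edge length
$$\ell_i=\sum_jw_{ij}\|X_i-X_j\|.$$
Up to common factors, their limits on daughter $b$ at the point of separation are
$$\bar d_b=\nu_b\int_0^{R_b}t^{m-1}K(t)\,dt,\qquad\bar\ell_b=J_b/\nu_b.$$

**Theorem 6 (Normalized splitting law).** *Let $\xi$ be either $d$ or $\ell$, let $\alpha\in\mathbb R$, and define the walk using the weights $w_{ij}(\xi_i\xi_j)^{-\alpha}$. Then Theorem 2 holds with $J_b$ replaced by $J_b\bar\xi_b^{-2\alpha}$. In particular, if $\Gamma=1$, the weights*
$$\widetilde w_{ij}=w_{ij}\big/\sqrt{\ell_i\ell_j} \tag{5}$$
*give the true odds $r$, for both undirected graphs and for every $K$, $g$ and $m$.*

*Proof.* See Appendix D. ∎

Degree normalization gives odds $r^{2-2\alpha}$ on the bandwidth graph. It cannot correct the unweighted kNN graph, where $\bar d_+=\bar d_-$. The normalization (5) corrects both, and requires neither branch labels nor knowledge of $m$.

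The table evaluates the limits for consistent velocities when one cell in ten takes the rarer fate.

| Graph | Limiting odds | Rarer fate at $r=9$ |
|---|---|---|
| Bandwidth | $r^2$ | $1/82$ |
| Unweighted symmetrized kNN, $m=1$ | $1$ | $1/2$ |
| Unweighted symmetrized kNN, $m=2$ | $\sqrt r$ | $1/4$ |
| Directed kNN | $\infty$ | $0$ |
| Either undirected graph with (5) | $r$ | $1/10$ |

These limits concern cells lying exactly on tangential branches, with diverging degrees. For $m\ge2$ they also use the product geometry of Section 2.1. We make no claim for fixed $k$, for positional noise, or for a fixed positive opening angle.

## Appendix A. Proof of Theorem 1

Constants in this proof depend only on $\Lambda$ and $Q$. The function $F$ is harmonic off the terminal sets, meaning that $\sum_jc_{ij}(F_j-F_i)=0$ there.

**Step 1: bounded variation.** Let $U_l$ and $L_l$ be the maximum and minimum of $F$ over levels at most $l$. The oscillation $O_l=U_l-L_l$ is nondecreasing and lies in $[0,1]$. Hence $\Delta_l=O_{l+2Q}-O_l$ satisfies
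$$\sum_{l=1}^M\Delta_l\le2Q.$$

Fix $l\in[1,M]$, and put $H=U_{l+2Q}-F$ and $H'=F-L_{l+2Q}$. Both are nonnegative up to level $l+2Q$, and $H+H'=O_{l+2Q}$.

A walk from a lower level must visit a level in $(l-Q,l]$ before absorption. So $U_l$ is attained at such a level, say on branch $b$, and $H\le\Delta_l$ at that vertex.

For any vertex $i$ with $|l(i)-l|\le Q$, harmonicity and condition 1 bound by $CH_i$ the average of $H$ over the block of $i$ and over the adjacent blocks of its branch. Iterating at most $2Q$ times, and arguing likewise for the minimum, gives branches $b,b'$ such that
$$\operatorname{avg}_{\mathcal I_{l'}^b}H\le C\Delta_l,\qquad\operatorname{avg}_{\mathcal I_{l'}^{b'}}H'\le C\Delta_l\qquad(|l'-l|\le Q). \tag{6}$$
If $b=b'$, adding these gives $O_{l+2Q}\le C\Delta_l$, so both bounds hold on both branches. We may therefore always take $b'=-b$.

For $i$ at level $l$, harmonicity gives
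$$\sum_jc_{ij}|F_i-F_j|\le\sum_jc_{ij}(H_i+H_j)=2H_i\sum_jc_{ij}\le CH_i/n. \tag{7}$$
Use (7) on branch $b$ and its analogue for $H'$ on branch $-b$. We obtain
$$E_l:=\sum_{l(i)=l}\sum_jc_{ij}|F_i-F_j|\le C\Delta_l,\qquad\sum_{l=1}^ME_l\le C. \tag{8}$$

**Step 2: loss of memory.** Let $\beta_l$ be the part of $\beta$ with $l(i)=l$. For a cross-branch pair with endpoint $a$ on $b$ and endpoint $a'$ on $-b$,
$$O_{l+2Q}\le H_a+H'_{a'}+|F_a-F_{a'}|.$$
Multiply by the conductance and sum over the pairs in $\beta_l$. By (6), (8) and $c_{ij}\le\Lambda/n^2$, we get $\beta_lO_{l+2Q}\le C\Delta_l$. Summing over $l$ yields
$$O_{1+2Q}\le C/\beta.$$
Put $\zeta=\eta+O_{1+2Q}$.

**Step 3: flux balance.** Sum the harmonic equations over levels $1,\dots,M$. Terms with $l(j)<1$ contribute $O(\zeta)$. Terms with $l(j)>M$ contribute $O(\eta)$, by condition 4 and by (7) with $F$ or $1-F$ in place of $H$. By condition 3 and (8), the remaining cross-branch terms contribute
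$$\sum_{i\in+,\ j\in-}(c_{ij}-c_{ji})(F_j-F_i)=O(\eta).$$

It remains to treat the terms within one branch $b$. Let $\bar F_l$ be its block averages and put $\psi_i=F_i-\bar F_{l(i)}$. The lower bound in condition 1 gives
$$\frac1n\sum_{i\in\mathcal I_l^b}|\psi_i|+|\bar F_{l+1}-\bar F_l|\le CE_l. \tag{9}$$
With all vertices restricted to branch $b$ and levels $1,\dots,M$,
$$\sum_{i,j}c_{ij}(F_j-F_i)=\sum_i\psi_i\sum_j(c_{ji}-c_{ij})+\sum_{l=1}^{M-1}(\bar F_{l+1}-\bar F_l)\sum_{l(i)\le l<l(j)}(c_{ij}-c_{ji}).$$
On levels in $(Q,M-Q]$, the inner sums are those of condition 2. On the other $2Q$ levels, $|\psi_i|$ and $|\bar F_{l+1}-\bar F_l|$ are at most $\zeta$. By (8) and (9), the expression equals $\Phi_b(\bar F_M-\bar F_1)+O(\zeta)$.

Adding the two branches and using condition 4, we find for every $i$ with $l(i)\le1$ that
$$\Phi_+(1-F_i)-\Phi_-F_i=O(\zeta).$$
Division by $\Phi_++\Phi_-$ proves the theorem. ∎

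## Appendix B. Proof of Theorem 2

### B.1 Local estimates

With probability tending to one, the following holds for every branch and every ball or axis-parallel box $E$ in the parameter space. The number of cells of that branch in $E$ differs from its mean $\mu_E$ by at most
$$C\bigl(\sqrt{\mu_E\log N}+\log N\bigr). \tag{10}$$
To see this, apply Bernstein's inequality to the polynomially many sets specified on a grid of mesh $N^{-2}$, and sandwich the others between them.

We work on this event, and on an event where the direction error of $\widehat V$ is $o(1)$. Put
$$t_{ij}=\bigl((S_j,Z_j)-(S_i,Z_i)\bigr)/h\in\mathbb R^m.$$
Away from the branch endpoints, (10) shows that $n^{-1}\sum_{j:B_j=b}\delta_{t_{ij}}$ approximates $\nu_b(S_i)\,dt$ on bounded boxes, uniformly in $i$. Local sums below are evaluated by the resulting Riemann approximation.

Since $G'(0)=0$, for fixed $0\le x<x'$ we have
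$$\bigl(G^{-1}(x'h)-G^{-1}(xh)\bigr)/h\to\infty. \tag{11}$$
For the same reason, $x_i$ changes by $o(1)$ over distances $O(h)$ wherever it is bounded.

**Lemma 7.** *On these events, the following statements hold for large $N$ and for all three graphs.*

*(a) There are positive constants with $a_0h\le h_i\le a_1h$. Also $d_i\asymp n$, and the graph is strongly connected.*

*(b) Let $B_i=b$, let $x_i$ lie in a compact subset of $(0,\infty)$, and let $t_{ij}$ be bounded. The second coordinate of $(X_j-X_i)/h$ is $o(1)$ if $B_j=b$, and is $-bx_i+o(1)$ if $B_j=-b$. Moreover,*
$$\min(R_b,x_i)-o(1)\le h_i/h\le R_b+o(1).$$

*(c) Fix $\delta>0$. A cell of branch $b$ with $x_i\ge R_b+\delta$ has no cell of another branch within distance $h_i$. A cell of branch $-$ with $\delta\le x_i\le R-\delta$ has at least $c_\delta n$ cells of branch $+$ within distance $h_i$.*

*(d) Suppose that $s_N/h\to\infty$ and $(s_N'-s_N)/h\to\infty$, and that no transition leaves branch $b$ from a cell with $S_i\ge s_N$. Then the walk from any cell of branch $b$ with $S_i\ge s_N'$ is absorbed in $\mathcal T_b$ with probability $1-o(1)$, uniformly.*

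*Proof.* (a) For fixed $a$, a ball of radius $ah$ around a cell contains between $ca^mn$ and $Ca^mn$ cells. This gives the bounds on radii and degrees. All pairs within $a_0h$ are joined, and every parameter box with side a fixed small multiple of $h$ is occupied. Connectivity follows.

(b) Here $S_i\to0$ and $S_i/h\to\infty$, so the slopes are $o(1)$ and the parent is out of reach. This gives the first claim. For kNN graphs, a ball of radius $(R_b+\epsilon)h$ contains more than $k$ cells of branch $b$. A ball of radius $(\min(R_b,x_i)-\epsilon)h$ contains fewer than $k$ of them and no others.

(c) If a cell of another branch lies within $a_1h$ of $X_i$, then $x_i\le C$, because the $y_b$ are Lipschitz. The first claim now follows from (b). The second follows from (b) when $h_i\ge(R-\delta/2)h$. Otherwise the graph is a kNN graph, and at most $k(1-\delta/(2R))^m+o(n)$ of the $k$ neighbors lie on branch $-$.

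(d) For cells of branch $b$ with $s_N\le S_i\le3/2$, the ratio $h_i/h$ is within $o(1)$ of a continuous positive function of $S_i$. Hence, for $s_N+3a_1h\le S_i<1$, the rescaled neighbors of $i$ asymptotically fill a tangent ball uniformly.

Pair each forward displacement with its reflection in the direction of progression. Admissibility and strict monotonicity of $g$ give
$$\sum_jP_{ij}(S_j-S_i)\ge ch.$$
Steps have length at most $a_1h$, so $e^{-\lambda S/h}$ is a supermartingale in this region for a small fixed $\lambda>0$. The probability of leaving the region backward is at most $Ce^{-\lambda(s_N'-s_N)/h}$. ∎

By (c), no cross-branch edge of an undirected graph meets a cell with $x_i\ge R+\delta/2$. Part (d) and (11) therefore prove the second limit in Theorem 2. For the first limit, set
$$\Phi_b=A_bJ_b/\chi_b,\qquad\text{so that}\qquad p=\Phi_+/(\Phi_++\Phi_-).$$

### B.2 Curves

Let $m=1$ and fix a small $\delta>0$. Divide the $s$-axis into levels of length $a_0h/4$. Let level $1$ begin at $G^{-1}((R-\delta)h)$, and let level $M$ contain $G^{-1}((R+\delta)h)$. The conductances
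$$c_{ij}=\frac{w_{ij}g_{ij}}{n^2\chi_{B_i}},\qquad\chi_0=1,$$
define the same chain $P$. We verify the conditions of Theorem 1.

Condition 1 follows from (10) and Lemma 7(a), with $\Lambda$ and $Q$ independent of $\delta$.

By Lemma 7(b), the radii on these levels are $(R_b+O(\delta)+o(1))h$. Within branch $b$, both $n\sum_jc_{ij}$ and $n\sum_jc_{ji}$ therefore equal
$$\frac{\nu_b}{\chi_b}\bigl(g(\cos\phi_b)+g(-\cos\phi_b)\bigr)\int_0^{R_b}K(t)\,dt+O(\delta)+o(1).$$
Pairs straddling a given point at rescaled separation $t$ have asymptotic density $n^2\nu_b^2\,t\,dt$. The net conductance across that point is thus
$$\frac{\nu_b^2}{\chi_b}\bigl(g(\cos\phi_b)-g(-\cos\phi_b)\bigr)\int_0^{R_b}tK(t)\,dt+O(\delta)+o(1)=\Phi_b+O(\delta)+o(1).$$
This gives condition 2.

A cross-branch edge has length at most $(R+o(1))h$ and transverse component at least $(R-\delta-o(1))h$. Its direction from branch $b$ is therefore $(0,-b)+O(\sqrt\delta)$. So $g_{ij}/\chi_b$ tends to one as $N\to\infty$ and then $\delta\to0$. Symmetry of $w$ gives condition 3.

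Condition 4 follows from the second limit in Theorem 2. Hence all four conditions hold for large $N$ with some $\eta(\delta)$ that tends to zero with $\delta$.

By Lemma 7(c), each level with $x\in[R-\delta,R-\delta/2]$ contributes at least $c_\delta$ to $\beta$. By (11), $\beta\to\infty$. Theorem 1 now gives
$$\limsup_{N\to\infty}\ \max_{i:\,x_i\le R-\delta}|F_i-p|\le C\eta(\delta).$$
The index set grows as $\delta$ decreases, so letting $\delta\to0$ proves the claim.

### B.3 Higher-dimensional branches

Let $m\ge2$. Define
$$z=G^{-1}(Rh),\qquad\delta_N=G'(z)^{2/(m+2)},\qquad\epsilon_N=\delta_N^{m/2},\qquad\tau_i=\epsilon_N(z-S_i)/h.$$
Then $z\asymp G'(z)\asymp\sqrt h=o(\delta_N)$ and $n\epsilon_N/\log N\to\infty$. Each step changes $\tau$ by $O(\epsilon_N)$. For bounded $\tau_i$, Taylor's formula gives
$$x_i=R-\delta_N\tau_i+O(\delta_N^2).$$

Where $x_i$ lies in a compact subset of $(0,\infty)$, the slopes, the differences $\nu_b(S_i)-\nu_b$ and the sampling error $\sqrt{\log N/n}$ are all $O(\sqrt h)$. In particular, $h_i/h\le R+o(\delta_N)$ there, and squared cross-branch distances divided by $h^2$ equal $\|t_{ij}\|^2+x_i^2+o(\delta_N)$. So no cross-branch edge meets a cell with $\tau_i\le-1/2$. Lemma 7(d) gives
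$$F_i=\mathbf 1\{B_i=+\}+o(1)\qquad(\tau_i\le-1). \tag{12}$$

**Cross-branch degrees.** Let $\tau_i$ be bounded, write $[a]_+=\max(a,0)$, and put $\psi_i=((h_i/h)^2-x_i^2)/\delta_N$. On the bandwidth graph, $\psi_i=2R\tau_i+o(1)$.

On the kNN graph, counting the $k$ neighbors of a cell of branch $-$ gives
$$\nu_-(x_i^2+\delta_N\psi_i)^{m/2}+\nu_+[\delta_N\psi_i]_+^{m/2}=\nu_-R^m+o(\delta_N).$$
The left side increases with $\psi_i$. For bounded $\psi_i$ it equals
$$\nu_-R^m+\delta_N\Bigl(\tfrac m2\nu_-R^{m-2}(\psi_i-2R\tau_i)+\nu_+[\psi_i]_+\mathbf 1\{m=2\}\Bigr)+o(\delta_N).$$
It follows that $[\psi_i]_+=c_0[\tau_i]_++o(1)$ for a constant $c_0>0$. The same holds on branch $+$ if $\nu_+=\nu_-$. If $\nu_+>\nu_-$, the radii on branch $+$ create no cross-branch edges here.

For either graph, then, a cross-branch pair is joined when $\|t_{ij}\|^2/\delta_N\le c_0[\tau_i]_+-o(1)$, and is not joined when this quantity exceeds $c_0[\tau_i]_++o(1)$. By (10), a cell of branch $b$ has
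$$n\epsilon_N\bigl(\nu_{-b}\,\omega_m(c_0[\tau_i]_+)^{m/2}+o(1)\bigr)$$
cross-branch neighbors. Each has $w_{ij}g_{ij}=K(R)\chi_b+o(1)$.

**The generator.** Within branch $b$, integration in polar coordinates gives
$$\sum_jw_{ij}g_{ij}(S_j-S_i)/h=n\bigl(A_bJ_b/\nu_b+o(1)\bigr).$$
Put $\mu(\tau)=\nu_+\nu_-K(R)\,\omega_m(c_0[\tau]_+)^{m/2}$. For fixed $C^1$ functions $f_\pm$, write $f_i=f_{B_i}(\tau_i)$. Uniformly for bounded $\tau_i$ and $B_i=b$,
$$\sum_jw_{ij}g_{ij}(f_j-f_i)=n\epsilon_N\frac{\chi_b}{\nu_b}\Bigl(\bigl[-\Phi_bf_b'+\mu\,(f_{-b}-f_b)\bigr](\tau_i)+o(1)\Bigr). \tag{13}$$
The square bracket vanishes for
$$f_+=p+(1-p)\mathcal E,\qquad f_-=p(1-\mathcal E),\qquad\mathcal E(\tau)=\exp\Bigl(-(\Phi_+^{-1}+\Phi_-^{-1})\int_0^\tau\mu\Bigr).$$
These functions equal $1$ and $0$ for $\tau\le0$, and both tend to $p$ as $\tau\to\infty$.

**Optional stopping.** Fix $T>3$. Start the walk at $\tau_i\in[T-2,T-1]$ and stop it when $\tau$ leaves $[-1,T]$.

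Applied to the function $\tau$, (13) gives a forward drift of at least $ch$ in $S$. The supermartingale in Lemma 7(d) then bounds the probability of exit through $\tau>T$ by $e^{-c/\epsilon_N}$.

For every fixed $\gamma>0$ and large $N$, (13) makes $f+\gamma\tau$ a supermartingale and $f-\gamma\tau$ a submartingale until the exit. Optional stopping and (12) give $|F_i-f_i|\le CT\gamma+o(1)$. Letting $\gamma\to0$, we obtain
$$|F_i-p|\le\mathcal E(T-2)+o(1).$$

Every walk started at $x_i\le R-\delta$ visits $\{T-2\le\tau\le T-1\}$ before absorption, so it satisfies the same bound. Letting $T\to\infty$ completes the proof. ∎

## Appendix C. Proof of Theorem 4

Since $r>1$, we have $R_+<R$. Choose
$$\max(R_+,R-\delta)<x'<x''<x'''<R.$$
By Lemma 7(c), no transition leaves branch $+$ from $x_i\ge x'$. By Lemma 7(d) and (11), $F_i=1-o(1)$ on branch $+$ for $x_i\ge x''$.

A walk started at $x_i\le R-\delta$ visits a cell with $x=x'''+o(1)$ before absorption. During any fixed number $q$ of further steps it remains at $x=x'''+o(1)$. By Lemma 7(c), each such step from branch $-$ moves to branch $+$ with probability at least $c$. Hence
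$$F_i\ge1-(1-c)^q-o(1),$$
and $q$ is arbitrary. ∎

## Appendix D. Proof of Theorem 6

Rescale $d_i$ by $n|\mathbb S^{m-1}|$ and $\ell_i$ by $nh|\mathbb S^{m-1}|$, which leaves the chain unchanged. The edge set is also unchanged, so the geometric statements in Lemma 7(a)–(c) remain valid. In the drift region of Lemma 7(d), $\xi_j/\xi_i\to1$ along edges, so that part remains valid too.

For $m=1$, each cell on the levels of Section B.2 has $O(\sqrt\delta\,n)$ cross-branch neighbors. Thus $\xi_i=\bar\xi_b+O(\sqrt\delta)+o(1)$ on branch $b$. Conditions 1 and 2 of Theorem 1 hold with $\Phi_b$ replaced by $\Phi_b\bar\xi_b^{-2\alpha}$. Condition 3 persists because the normalization is symmetric. Condition 4 and the divergence of $\beta$ follow as before.

For $m\ge2$, we have $\xi_i=\bar\xi_b+o(1)$ for bounded $\tau_i$. So (13) holds with $\Phi_b$ replaced by $\Phi_b\bar\xi_b^{-2\alpha}$ and $\mu$ replaced by $\mu(\bar\xi_+\bar\xi_-)^{-\alpha}$. The stopping argument applies with these constants.

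Finally, for $\xi=\ell$ and $\alpha=1/2$ we have $J_b/\bar\ell_b=\nu_b$, so the limiting odds are $\Gamma r$. ∎
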